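# Sharp bounds on the cost of the matrix square root in block $\alpha$-circulant MINRES preconditioning for wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Hon precondition the symmetrized all-at-once system of the wave equation by means of the square root of a block $\alpha$-circulant matrix, which they apply by diagonalizing the spatial matrix. We determine what this preconditioner costs when the spatial matrix is available only through products and shifted solves. Let $n$ be the number of time steps. Our lower bounds concern linear algorithms that remain positive definite on a fixed interval in which the spatial eigenvalues have gaps $O(1/n)$. Finite differences with $h=O(\tau)$ provide such an interval. We prove that reproducing the preconditioner within a spectral factor $\kappa$, with $2\le\kappa\le cn$, takes $\Theta(n\log n/\log\kappa)$ spatial operations, uniformly in $\alpha\in[0,1/2]$ and whatever transforms are used in time. The same number is necessary and sufficient for a positive definite preconditioner to reach 2-norm condition number $\kappa$. For fixed $\alpha>0$ and a spectrum contained in the interval, we also find the exact exponents. On the unit square with $h=\tau$, one, two and three solves per time step allow factors of order $n^{1/3}$, $n^{1/5}$ and $n^{1/7}$, and no better. For $\alpha$ a small multiple of $1/n$, our construction gives mesh-independent MINRES convergence for every symmetric positive definite spatial discretization, with $O(n\log n)$ solves per iteration.

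**Keywords:** absolute value block $\alpha$-circulant preconditioner; MINRES; wave equation; McMillan degree; lower bounds

**Mathematics Subject Classification:** 15B05; 41A20; 65F08; 65F60; 65M22

## 1. Introduction

Block circulant and block $\alpha$-circulant preconditioners are among the main tools for solving evolutionary equations in parallel in time [13, 14, 16]. After a scaled Fourier transform in time, a block $\alpha$-circulant system with $n$ time levels splits into $n$ independent shifted spatial systems. Any spatial solver can treat them, and there are as many of them as in sequential time stepping.

These preconditioners are nonsymmetric, whereas the minimal residual (MINRES) method needs a Hermitian positive definite (HPD) one. For wave equations, Lin and Hon [12] obtained such a variant by taking a matrix square root. They showed that their absolute value block $\alpha$-circulant (ABAC) preconditioner places all eigenvalues near $\pm1$ when $\alpha$ is small enough. Other block lower triangular Toeplitz systems are treated in [11].

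In [12], the square root is evaluated through the eigendecomposition of the spatial matrix. This is fast for constant coefficients on a uniform rectangular grid, but not in general. For the heat equation, Hon, Fung, Dong and Serra-Capizzano [9] met the same obstacle and proposed a substitute for the square root that needs one spatial solve per time step.

We show that, in the model of Definition 1, no such substitute is uniformly spectrally equivalent to the ABAC preconditioner. For spatial spectra with gaps $O(1/n)$, the necessary and sufficient number of solves per time step is of order $\log n$. Thus one application of the preconditioner needs asymptotically more solves than the whole sequential computation. We also determine what can be achieved with fewer solves.

For a single scalar function, the logarithmic cost of a square root is classical [17, 21]. It underlies the algorithms in [4, 8], and our general upper bound uses the quadrature rule of [4]. A degree argument was recently used in [19] to show that coupling the modes of a passive network does not improve the approximation of one scalar spectrum $1/|\omega|$. Our problem involves about $n$ square roots with different branch points, and an algorithm may mix the temporal frequencies so that one solve serves many of them. The scalar theory then gives only $\Omega(\log n)$ solves in total.

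Our main step, Lemma 4, is a direct sum theorem which shows that such mixing saves nothing to leading order. It uses two known tools: spectral factorization [20], and the fact that the McMillan degree bounds the rank of a Loewner matrix [1, 15]. We know of no earlier lower bound on the number of spatial solves needed by these preconditioners.

We consider $u_{tt}=\Delta u+f$ on a fixed time interval, with homogeneous Dirichlet conditions. As in [12, 14], it is discretized by the implicit leap-frog scheme with $n\ge3$ steps of size $\tau$. Let $-\Delta_h\in\mathbb R^{m\times m}$ be symmetric positive definite (SPD), and put $L=I_m-\frac{\tau^2}2\Delta_h$. Let $Z_\alpha\in\mathbb R^{n\times n}$ have ones on the subdiagonal, $\alpha$ in the top right corner, and zeros elsewhere. Set

$$
\mathcal C_\alpha=(I_n+Z_\alpha^2)\otimes L-2Z_\alpha\otimes I_m,\qquad \mathcal T=\mathcal C_0,\qquad \mathcal Y=Y\otimes I_m,
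$$

where $Y$ is the anti-identity matrix. The symmetrized all-at-once system is $\mathcal{YT}\mathbf u=\mathcal Y\mathbf f$, and the ABAC preconditioner is

$$
\mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^T\mathcal C_\alpha^{1/2},\qquad 0\le\alpha<1 .
$$

The case $\alpha=0$ is the ideal preconditioner of [12, Proposition 2].

**Definition 1.** A *program of cost $N$* maps $n$ vectors in $\mathbb C^m$ to $n$ such vectors. It forms linear combinations at no cost. In addition, at most $N$ times, it applies $L$ or a shifted inverse $(L-\sigma I_m)^{-1}$, $\sigma\in\mathbb C$, to a vector already computed. The coefficients and shifts may depend on $n$, $\alpha$ and $L$, but not on the input.

Replacing $L$ by a scalar $\lambda$, with coefficients and shifts held fixed, gives the $n\times n$ *transfer function* $R(\lambda)$. The program is *regular on $(1,b)$* if no shift lies in $(1,b)$. It is *positive on $(1,b)$* if, in addition, $R(\lambda)$ is HPD for every $\lambda\in(1,b)$.

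**Remark 1.** All transforms in time are free in this model, and solves may be nested to any depth. Positivity means that the same program is an admissible MINRES preconditioner for every symmetric $L$ with spectrum in $(1,b)$. Accuracy will be required only for the given $L$. Time stepping computes $\mathcal T^{-1}$ at cost $n$. Two solves with conjugate shifts count as two operations.

Section 2 contains the lower bounds, followed by the implementations that attain them. Section 3 applies the results to finite difference discretizations. One technical lemma is proved in Appendix A.

## 2. Main results

We write $\|\cdot\|$ for the 2-norm and $\kappa_2(X)=\|X\|\|X^{-1}\|$. The ratio of the largest to the smallest modulus of an eigenvalue of $X$ is $\kappa_{\rm sp}(X)$. A set is *$\delta$-dense* in an interval if every point of the interval is within $\delta$ of it. For $b>1$, put

$$
\vartheta=\frac2\pi\arccos\frac1b\in(0,1).
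$$

The letters $c,K$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

### 2.1. Preliminaries for the cost analysis

A program computes $\mathcal R=\sum_{\lambda\in\sigma(L)}R(\lambda)\otimes\Pi_\lambda$, where the $\Pi_\lambda$ are the spectral projectors of $L$. In the same way, $\mathcal C_\alpha,\mathcal T,\mathcal P_\alpha$ correspond to $n\times n$ matrices $C_\alpha,T,P_\alpha$ that depend on $\lambda\ge1$. We have $C_\alpha=t_\lambda(Z_\alpha)$, where

$$
t_\lambda(z)=\lambda(1+z^2)-2z=\lambda(1-e^{\mathrm i\theta}z)(1-e^{-\mathrm i\theta}z),\qquad \theta=\arccos(1/\lambda). \tag{2.1}
$$

Moreover,

$$
t_\lambda(z)=\lambda(1-z^2)p_\lambda(z),\qquad p_\lambda(z)=\frac{\lambda+1}{2\lambda}\,\frac{1-z}{1+z}+\frac{\lambda-1}{2\lambda}\,\frac{1+z}{1-z}. \tag{2.2}
$$

Both $1-z^2$ and $p_\lambda(z)$ have positive real part for $|z|<1$. Hence $|\arg t_\lambda|<\pi$ there, and the principal powers of $t_\lambda$ are analytic. For $0\le\alpha<1$ and $g$ analytic in the unit disc,

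$$
g(Z_\alpha)^T=Yg(Z_\alpha)Y,\qquad \|g(Z_\alpha)\|\le\sup_{|z|<1}|g(z)|. \tag{2.3}
$$

The second statement is von Neumann's inequality.

The *(McMillan) degree* of a rational matrix function $H$ that is finite at infinity is the least $N$ for which

$$
H(x)=H_\infty+B_1(xI_N-B_2)^{-1}B_3 .
$$

It equals the total multiplicity of the poles of $H$. For minimal $N$, these poles are the eigenvalues of $B_2$ [2].

Fix $1<a_0<a_1<b_1<b_0<b$, and let

$$
\varphi(x)=\frac{a_0+b_0x^2}{1+x^2}.
$$

This even function maps $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ onto $[a_0,b_0]$.

**Lemma 1.**

(a) *If $H$ has degree at most $N$, then away from its poles $H(x)-H(y)=(x-y)F(x)G(y)$, where $F$ has $N$ columns.*

(b) *If $R$ is the transfer function of a program of cost $N$ that is regular on $(1,b)$, then $R\circ\varphi$ has degree at most $2N$ and no pole on $\overline{\mathbb R}$.*

(c) *Let $\Phi$ have degree at most $2N$ and be finite and HPD on $\overline{\mathbb R}$. Then $\Phi(x)=H(x)H(x)^*$ on $\mathbb R$, where $H$ is square, has degree at most $N$, and has no pole on $\overline{\mathbb R}$.*

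**Proof.** (a) Take $F(x)=-B_1(xI-B_2)^{-1}$ and $G(y)=(yI-B_2)^{-1}B_3$ from a minimal representation, padded with zeros if necessary.

(b) Let $\mathbf f$ be the input, and let $\mathbf a,\mathbf b\in\mathbb C^N$ collect the arguments and results of the $N$ operations. Then $\mathbf a=E_1\mathbf f+E_2\mathbf b$ with $E_2$ strictly lower triangular. Each operation multiplies by $\varphi(x)$ or $(\varphi(x)-\sigma)^{-1}$, which has degree two and is finite on $\overline{\mathbb R}$. So $R\circ\varphi$ is finite there, and

$$
\mathbf b=E_3\mathbf a+B_1\mathbf s,\qquad x\mathbf s=B_2\mathbf s+B_3\mathbf a,
$$

with $E_3$ diagonal and $\mathbf s\in\mathbb C^{2N}$. Since $I-E_2E_3$ is invertible, $\mathbf a$, $\mathbf b$ and the output are linear functions of $(\mathbf f,\mathbf s)$ with constant coefficients. This is a representation of order $2N$.

(c) By the rational spectral factorization theorem [20], $\Phi(x)=H(x)H(\bar x)^*$, where $H$ and $H^{-1}$ are rational with no pole in the closed upper half-plane or at infinity. In the lower half-plane, $H(\bar x)^*$ is analytic and invertible, so $\Phi$ and $H$ have the same pole multiplicities there. The symmetry $\Phi(x)=\Phi(\bar x)^*$ then gives $\deg\Phi=2\deg H$. ∎

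The next lemma shows that the ideal preconditioner is equivalent to the true absolute value. Its proof is the classical argument with bounded imaginary powers; compare [10].

**Lemma 2.** *With $|\mathcal T|=(\mathcal T^T\mathcal T)^{1/2}$, we have $e^{-\pi}|\mathcal T|\preceq\mathcal P_0\preceq e^\pi|\mathcal T|$.*

**Proof.** Fix $\lambda$. By (2.3), $\|T^{\mathrm is}\|\le e^{\pi|s|}$ for real $s$. Since $T|T|^{-1}$ is orthogonal, the functions

$$
e^{\pi(\zeta-1/2)^2}T^\zeta|T|^{-\zeta}\quad\text{and}\quad e^{\pi(\zeta-1/2)^2}|T|^\zeta T^{-\zeta}
$$

have norm at most $e^{\pi/4-\pi s^2+\pi|s|}\le e^{\pi/2}$ at $\zeta=\mathrm is$ and at $\zeta=1+\mathrm is$. They are analytic and bounded in the strip between these lines. So the same bound holds at $\zeta=1/2$, which is the assertion. ∎

Given a radius $\rho$ and frequencies $\omega_1,\dots,\omega_q$, we write

$$
z_k=\rho e^{\mathrm i\omega_k},\qquad D(\lambda)={\rm diag}\big(|t_\lambda(z_k)|\big)_{k=1}^q. \tag{2.4}
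$$

The eigenvectors of $C_\alpha$ degenerate as $\alpha\to0$. Nevertheless, $P_\alpha^{-1}$ is uniformly equivalent to a diagonal matrix on a subspace of almost full dimension.

**Lemma 3.** *Let $0<\epsilon\le1/4$, $n\ge1/\epsilon$, $n'=\lceil(1-\epsilon)n\rceil$ and $\rho=2^{-1/(2n)}$. Let $\omega_1,\dots,\omega_q\in(-\pi,\pi]$ be distinct multiples of $2\pi/n'$. There is $V\in\mathbb C^{n\times q}$ such that*

$$
cD(\lambda)^{-1}\preceq V^*P_\alpha(\lambda)^{-1}V\preceq KD(\lambda)^{-1}
$$

*for all $\lambda\ge1$ and $\alpha\in[0,1/2]$. The constants depend only on $\epsilon$.*

The proof is given in Appendix A.

### 2.2. Lower bounds on the number of spatial operations

Call $\omega\in(-\pi/2,\pi/2)$ *resonant* if $\sec\omega\in[a_1,b_1]$. The following lemma shows that the costs of the resonant frequencies add up.

**Lemma 4.** *For $\epsilon>0$, there is $K_0$, depending only on $\epsilon,a_0,a_1,b_1,b_0,b$, with the following property.*

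*Let $\delta\ge1/n$, let $\Lambda$ be $\delta$-dense in $[1,b]$, and let $1-\delta\le\rho\le1$. Let $\omega_1,\dots,\omega_q$ be distinct resonant multiples of $2\pi/n'$, where $n'\le n$. Let $H$ be a $q\times q$ rational function of degree at most $N$ with no pole on $\overline{\mathbb R}$. Suppose there are $\mu>0$ and $\kappa\ge1$ such that, for every real $x$ with $\varphi(x)\in\Lambda$, the singular values of*

$$
U(x)=D(\varphi(x))^{1/2}H(x)
$$

*lie in $[\mu,\sqrt\kappa\,\mu]$. Then $N\ge(2q-\epsilon n)J$ for every integer $J\ge1$ with $(K_0\kappa)^{2J-1}\le1/\delta$.*

**Proof.** We build a matrix of rank at most $N$ that is close to a well-conditioned direct sum of order $2qJ$.

Define $\zeta_k,u,v>0$ by $\varphi(\zeta_k)=\sec\omega_k$, $\varphi(u)=a_1$ and $\varphi(v)=b_1$. Then $\zeta_k\in[u,v]$. We may assume that $\delta$ is small, since $\delta\le1/K_0$. With $\delta_1=K_1\delta$ for a suitable constant $K_1\ge1$, the following hold.

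* (F1) Every point of $[u,v+1]$ is within $\delta_1$ of some $x>0$ with $\varphi(x)\in\Lambda$.
* (F2) An interval of length $s\ge\delta_1$ contains $\zeta_k$ for at most $Kns$ indices $k$.
* (F3) If $\delta_1\le x-\zeta_k\le1$, then $c(x-\zeta_k)\le D_{kk}(\varphi(x))\le K(x-\zeta_k)$.

Indeed, $\varphi$ is bi-Lipschitz near $[u,v+1]$, and $\sec$ is bi-Lipschitz on each of the two resonant arcs. This gives (F1) and (F2). For (F3), note that

$$
|t_\lambda(e^{\mathrm i\omega})|=2\cos\omega\,|\lambda-\sec\omega|,
$$

and that replacing $e^{\mathrm i\omega}$ by $\rho e^{\mathrm i\omega}$ changes this by at most $(2b+2)\delta$.

*Step 1: sample points.* Let $\eta\in(0,1/2]$ be chosen later. No constant $K$ below depends on $\eta$. Put

$$
A=\kappa\eta^{-3},\qquad s_l=\eta A^{1-l}\quad(1\le l\le2J).
$$

If $K_0\ge4K_1\eta^{-4}$, then $s_{2J}\ge4\delta_1$. For each multiple of $s_l$ in $[u,v+1]$, choose a point as in (F1), and call the resulting set $\Gamma_l$. It is $s_l/2$-separated and has at most $K/s_l$ points. For each $k$, choose $x_{lk}\in\Gamma_l$ with

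$$
\tfrac34s_l\le x_{lk}-\zeta_k\le\tfrac94s_l. \tag{2.5}
$$

Call $(l,k)$ *bad* if ${\rm dist}(x_{lk},\Gamma_{l'})<\eta2^{l'-l}s_{l'}$ for some $l'<l$, and *good* otherwise. Since $s_l\le\eta2^{l'-l}s_{l'}$, this inequality puts $\zeta_k$ within $4\eta2^{l'-l}s_{l'}$ of $\Gamma_{l'}$. By (F2), that happens for at most $K\eta2^{l'-l}n$ indices $k$. Hence there are at most $K\eta nJ$ bad pairs. For a good pair and $l'<l$, the separation of $\Gamma_{l'}$ gives

$$
\sum_{y\in\Gamma_{l'}\cup(-\Gamma_{l'})}|y-x_{lk}|^{-2}\le K\eta^{-2}4^{l-l'}s_{l'}^{-2}. \tag{2.6}
$$

*Step 2: a Loewner matrix.* Index rows by $(i,\varsigma',k')$ and columns by $(j,\varsigma,k)$, where $1\le i,j\le J$, $\varsigma',\varsigma\in\{\pm1\}$ and $1\le k',k\le q$. The row has level $2i-1$ and sample point $x=\varsigma'x_{2i-1,k'}$. The column has level $2j$ and sample point $y=\varsigma x_{2j,k}$. They are good or bad according to the pairs $(2i-1,k')$ and $(2j,k)$.

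With $F,G$ from Lemma 1(a), let $M$ have the entries

$$
-(x-\varsigma'\zeta_{k'})\,\big[F(x)G(y)H(y)^{-1}\big]_{k'k}.
$$

Then ${\rm rank}\,M\le N$. For a good row and a good column we have $x\ne y$, and the entry equals

$$
\frac{x-\varsigma'\zeta_{k'}}{x-y}\,[I_q]_{k'k}-\frac{x-\varsigma'\zeta_{k'}}{x-y}\,\big[H(x)H(y)^{-1}\big]_{k'k}. \tag{2.7}
$$

Let $M_0$ have entry $1$ when $(\varsigma',k')=(\varsigma,k)$ and $i\le j$, and entry $0$ otherwise. It is a direct sum of $2q$ triangular matrices of ones. Their inverses are bidiagonal with entries $\pm1$, so all singular values of $M_0$ are at least $1/2$. Let $E$ be $M-M_0$ with its bad rows and columns set to zero.

*Step 3: the size of $E$.* The first term of (2.7) vanishes unless $k'=k$. If also $\varsigma'=\varsigma$, then by (2.5) it differs from the entry of $M_0$ by at most $6A^{-|2j-2i+1|}$. If $\varsigma'\ne\varsigma$, then $|x-y|\ge2u$, so its modulus is at most $Ks_{2i-1}$. The squares of all these errors sum to at most $K\eta nJ$.

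For the second term, let $l'<l$ be the levels of the row and the column, in increasing order. By (F3) and (2.5), its squared modulus is at most

$$
K\,\frac{s_ls_{l'}}{|x-y|^2}\,\Big|\big[U(x)U(y)^{-1}\big]_{k'k}\Big|^2 .
$$

Fix the row or column of level $l$, and sum over its partners of level $l'$. The partners that share a sample point involve distinct entries of a single row or column of $U(x)U(y)^{-1}$. This matrix has norm at most $\sqrt\kappa$. By (2.6), the sum is therefore at most

$$
K\kappa\eta^{-2}(4/A)^{l-l'} .
$$

Since $A\ge8$, summing over $l'<l$ gives at most $K\kappa\eta^{-2}/A=K\eta$. There are $4qJ\le4nJ$ rows and columns, so the Frobenius norm satisfies $\|E\|_F^2\le K\eta nJ$.

*Step 4: the rank.* The matrix $M_0+E$ differs from $M$ only in bad rows and columns. Its rank is thus at most $N+K\eta nJ$. By the Eckart–Young theorem,

$$
\tfrac14\big(2qJ-N-K\eta nJ\big)\le\|E\|_F^2 .
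$$

Hence $N\ge2qJ-K\eta nJ$. Choosing $\eta$ with $K\eta\le\epsilon$ proves the lemma. ∎

We can now prove the main lower bound.

**Theorem 5.** *For $b>1$ and $\epsilon>0$, there is $K=K(b,\epsilon)$ with the following property. Let $\sigma(L)$ be $\delta$-dense in $[1,b]$, where $\delta\ge1/n$. Let a program of cost $N$, positive on $(1,b)$, compute a matrix $\mathcal R$ such that either*

(a) *$\kappa_{\rm sp}(\mathcal R\mathcal P_\alpha)\le\kappa$ for some $\alpha\in[0,1/2]$, or*

(b) *$\kappa_2(\mathcal{RYT})\le\kappa$.*

*Then*

$$
N\ge(\vartheta-\epsilon)\,nJ\qquad\text{for every integer }J\ge1\text{ with }(K\kappa)^{2J-1}\le1/\delta .
$$

**Proof.** In case (b), we have $\mu^2I\preceq\mathcal R\,\mathcal T^T\mathcal T\,\mathcal R\preceq\kappa^2\mu^2I$ for some $\mu>0$. Multiplying by $\mathcal R^{-1}$ on both sides and using the operator monotonicity of the square root gives $\mu\mathcal R^{-1}\preceq|\mathcal T|\preceq\kappa\mu\mathcal R^{-1}$. By Lemma 2, (a) holds with $\alpha=0$ and with $e^{2\pi}\kappa$ in place of $\kappa$. So assume (a).

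We may take $\epsilon<\vartheta/8$. We may also take $n$ large, since $n\ge1/\delta\ge K$. Choose $a_0,a_1,b_1,b_0$ so that the two resonant arcs have total length at least $\pi(\vartheta-\epsilon)$. Apply Lemma 3 to all resonant multiples of $2\pi/n'$. Then $1-\rho\le\delta$ and

$$
2q\ge(\vartheta-\epsilon)n'-4\ge(\vartheta-3\epsilon)n .
$$

The matrix $V$ has full column rank. By positivity and Lemma 1(b), the function $\Phi(x)=V^*R(\varphi(x))V$ is HPD on $\overline{\mathbb R}$ and has degree at most $2N$. Lemma 1(c) gives $\Phi=HH^*$ with $\deg H\le N$. By (a) and Lemma 3, there is $\mu>0$ such that

$$
\mu D(\lambda)^{-1}\preceq H(x)H(x)^*\preceq K\kappa\mu D(\lambda)^{-1}\qquad\text{whenever }\lambda=\varphi(x)\in\sigma(L).
$$

Lemma 4 yields $N\ge(\vartheta-4\epsilon)nJ$. Replacing $\epsilon$ by $\epsilon/4$ gives the statement. ∎

Condition (b) assumes no circulant or Toeplitz structure. It says that the norm $\|\mathcal R\mathbf r\|$ of the preconditioned residual, the quantity appearing in [12, Theorem 13], determines the norm of the error up to scaling and a factor $\kappa$.

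One may instead ask only for the eigenvalue bounds that MINRES needs, and replace $\mathcal C_\alpha^{-1/2}$ by some other real block $\alpha$-circulant factor $\mathcal W=\sum_jZ_\alpha^j\otimes W_j$. The same obstruction appears.

**Theorem 6.** *For $b>1$ and $\epsilon>0$, there is $K=K(b,\epsilon)$ with the following property. Let $0<\alpha\le1$, and let $\sigma(L)$ be $\delta$-dense in $[1,b]$, where $\delta\ge(1+\log(1/\alpha))/n$. Let a program of cost $N$, regular on $(1,b)$, compute a real block $\alpha$-circulant matrix $\mathcal W$ with*

$$
\kappa_{\rm sp}(\mathcal W\mathcal W^T\mathcal{YT})\le\kappa .
$$

*Then $2N\ge(\vartheta-\epsilon)nJ$ for every integer $J\ge1$ with $(K\kappa)^{2J-1}\le1/\delta$.*

**Proof.** Choose the resonant arcs as in the previous proof. Again $\delta$ may be assumed small. Let $z_k=\rho e^{\mathrm i\omega_k}$ be the $n$-th roots of $\alpha$, so that $1-\rho\le\delta$. Let $\mathbf v_k$ be the unit vector parallel to $(z_k^j)_{j=0}^{n-1}$. Then $Z_\alpha^T\mathbf v_k=z_k\mathbf v_k$ and, for $k\ne l$,

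$$
|\mathbf v_k^*\mathbf v_l|=\frac{1-\rho^2}{|1-\rho^2e^{\mathrm i(\omega_k-\omega_l)}|}.
$$

This is at most $1/4$ when $\omega_k$ and $\omega_l$ are at distance at least $K_2\delta$ modulo $2\pi$, for an absolute constant $K_2$.

Fix $\lambda\in\sigma(L)$. The matrix $W=W(\lambda)$ is real and commutes with $Z_\alpha$, so it is a polynomial in $Z_\alpha$. Write $W^T\mathbf v_k=w_k\mathbf v_k$. The matrix $WW^TYT$ is similar to the symmetric matrix $W^TYTW=YWTW$. So the singular values of $WTW$ lie in $[\mu,\kappa\mu]$, with $\mu>0$ independent of $\lambda$. The matrix $X=WC_\alpha W$ differs from $WTW$ by a matrix of rank at most two, and

$$
X^T\mathbf v_k=\beta_k\mathbf v_k,\qquad \beta_k=w_k^2t_\lambda(z_k).
$$

Take three indices whose frequencies are pairwise $K_2\delta$-separated. The Gram matrix of their vectors $\mathbf v_k$ has spectrum in $[1/2,3/2]$. Their span contains a unit vector $\mathbf y$ with $X^T\mathbf y=(WTW)^T\mathbf y$. Thus

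$$
\mu\le\|X^T\mathbf y\|\le\kappa\mu,\qquad \tfrac1{\sqrt3}\min|\beta_k|\le\|X^T\mathbf y\|\le\sqrt3\max|\beta_k| .
$$

So the three numbers $|\beta_k|$ cannot all exceed $2\kappa\mu$, and they cannot all be less than $\mu/2$. The frequencies with $|\beta_k|\notin[\mu/2,2\kappa\mu]$ are therefore covered by four arcs of length $2K_2\delta$. Call their indices *exceptional* for $\lambda$. There are at most $Kn\delta$ of them.

For a constant $K_3\ge2$, choose $\Lambda\subset\sigma(L)$ that is $K_3\delta$-dense in $[1,b]$ and has at most $K/(K_3\delta)$ points. If $K_3$ is large enough, at most $\epsilon n$ indices are exceptional for some $\lambda\in\Lambda$. Keep the remaining resonant indices. Their number $q$ satisfies $2q\ge(\vartheta-4\epsilon)n$.

Let $H(x)$ be the principal submatrix, on these indices, of $W(\varphi(x))^T$ written in the basis $(\mathbf v_k)$. It has degree at most $2N$ by Lemma 1(b), and it equals ${\rm diag}(w_k)$ when $\varphi(x)\in\Lambda$. Lemma 4, applied with $4\kappa$ and $K_3\delta$, gives $2N\ge(\vartheta-5\epsilon)nJ$. Finally, replace $\epsilon$ by $\epsilon/5$. ∎

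In particular, if $\sigma(L)$ is $O(n^{-1/2})$-dense in $[1,b]$ and $\alpha\ge e^{-\sqrt n}$, a bounded $\kappa$ forces $N=\Omega(n\log n)$.

**Remark 2.** An eigenvalue condition without any structural assumption gives no such bound. For even $n$, the standard block factorization of a saddle point matrix [3] reads

$$
YT=\begin{bmatrix}G_1&G_2\\G_2&0\end{bmatrix}=X^T\begin{bmatrix}0&I\\I&0\end{bmatrix}X,\qquad X=\begin{bmatrix}I&0\\G_1/2&G_2\end{bmatrix}.
$$

For $R=X^{-1}X^{-T}$, the eigenvalues of $RYT$ are $\pm1$. Applying $R$ costs $n+O(1)$ operations, and amounts to sequential time stepping.

### 2.3. Implementations

We first approximate $s^{-1/2}$ by the trapezoidal rule used in [4],

$$
\psi(s)=\frac\eta\pi\sum_{|j|\le\ell}\frac{e^{j\eta/2}}{s+e^{j\eta}} .
$$

We need it for nonnormal matrices, and for large steps $\eta$ as well as small ones. For $\beta\ge2$, let $\mathfrak B_\beta$ be the set of matrices $B$ such that the spectrum of $B$ lies in $\Re s>0$, $\|B^{\pm1}\|\le\beta$, and $\|g(B)\|\le\sup_{\Re s>0}|g(s)|$ for all analytic $g$.

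**Lemma 7.** *There is an absolute constant $K$ for which the following hold.*

(a) *For $0<\epsilon\le1/4$, there are $\eta$ and $\ell\le K\log(1/\epsilon)\log(\beta/\epsilon)$ such that $\|B^{1/2}\psi(B)-I\|\le\epsilon$ for all $B\in\mathfrak B_\beta$.*

(b) *For $\kappa\ge2$, there are $\eta,\mu>0$ and $\ell\le K(1+\log\beta/\log\kappa)$ such that the singular values of $B^{1/2}\psi(B)$ lie in $[\mu,\sqrt\kappa\,\mu]$ for all $B\in\mathfrak B_\beta$.*

**Proof.** Without truncation, $s^{1/2}\psi(s)$ becomes

$$
\Psi(s)=\frac\eta{2\pi}\sum_{j\in\mathbb Z}{\rm sech}\frac{\log s-j\eta}2=\sum_{l\in\mathbb Z}{\rm sech}\Big(\frac{2\pi^2l}\eta\Big)s^{2\pi\mathrm il/\eta},
$$

where the second form follows by Poisson summation. For $\Re s>0$, the function $s^{1/2}e^{j\eta/2}/(s+e^{j\eta})$ is the product of $1+s$ (if $j>0$) or $1+s^{-1}$ (if $j<0$) with a function bounded by $e^{-|j|\eta/2}$. Summing over $|j|>\ell$ gives

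$$
\|\Psi(B)-B^{1/2}\psi(B)\|\le2\beta e^{-\ell\eta/2}. \tag{2.8}
$$

(a) The second form gives $|\Psi-1|\le4/(e^{\pi^2/\eta}-1)$ for $\Re s>0$. Take $\eta=\pi^2/\log(1+8/\epsilon)$ and $\ell=\lceil(2/\eta)\log(4\beta/\epsilon)\rceil$.

(b) Let $y_j={\rm sech}((\log|s|-j\eta)/2)$. In the first form of $\Psi$, the $j$-th summand has real part at least $y_j/\sqrt2$ and modulus at most $\sqrt2\,y_j$. Some $y_j$ is at least $e^{-\eta/4}$. Hence, for $\eta\ge1$,

$$
c\eta e^{-\eta/4}\le|\Psi(s)|\le K\eta .
$$

Taking $g=\Psi$ and $g=1/\Psi$ shows that the singular values of $\Psi(B)$ obey the same bounds. Choose $\eta=\log\kappa$ and $\ell=1+\lceil(2/\eta)\log(4\beta/c)\rceil$. Then (2.8) is at most half the lower bound, so the singular values of $B^{1/2}\psi(B)$ lie in an interval whose endpoints have ratio at most $K\kappa^{1/4}$. This proves (b) when $\kappa$ exceeds an absolute constant. For the remaining $\kappa\ge2$, use (a) with $\epsilon=1/6$. ∎

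**Theorem 8.** *Let $-\Delta_h$ be any SPD matrix, and let $\alpha\in[0,1/2]$. There is an absolute constant $K$ for which the following hold, with programs that are positive on $(1,\infty)$.*

(a) *For $\kappa\ge2$, cost $Kn(1+\log n/\log\kappa)$ suffices for $\kappa_{\rm sp}(\mathcal{RP}_\alpha)\le\kappa$.*

(b) *The same cost suffices for $\kappa_2(\mathcal{RYT})\le\kappa$.*

(c) *Let $0<\nu<1$ and $\alpha\le\nu^2/(96n)$. Then cost $Kn\log(2/\nu)\log(n/\nu)$ suffices for*

$$
\sigma(\mathcal{RYT})\subset[-1-\nu^2,-1+\nu^2]\cup[1-\nu^2,1+\nu^2].
$$

*For $\alpha>0$, the solves in (a) and (c) form three rounds of independent solves.*

**Proof.** (a) Write $Z=Z_\alpha$, $\hat C=C_\alpha/\lambda$ and $B=p_\lambda(Z)$. Since $Z^n=\alpha I$, we have $\sum_{j\ge0}\|Z^j\|\le2n$. The identities

$$
B=\hat C(I-Z^2)^{-1},\qquad B^{-1}=I+2\sum_{j\ge1}\cos(j\theta)Z^j
$$

and (2.3) show that $B\in\mathfrak B_{8n}$. Define

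$$
W=(I-Z^2)^{-1/2}\psi(B)=\frac\eta\pi(I-Z^2)^{1/2}\sum_{|j|\le\ell}e^{j\eta/2}\big(\hat C+e^{j\eta}(I-Z^2)\big)^{-1},
$$

and let $R=\lambda^{-1}WW^T$. By (2.2), $W=\hat C^{-1/2}\Theta$ with $\Theta=B^{1/2}\psi(B)$. Therefore

$$
R=C_\alpha^{-1/2}\,\Theta\Theta^T\,(C_\alpha^{-1/2})^T .
$$

Lemma 7(b) gives $\mu^2P_\alpha^{-1}\preceq R\preceq\kappa\mu^2P_\alpha^{-1}$ for all $\lambda\ge1$.

Each matrix $\hat C+s(I-Z^2)$ with $s>0$ is a discrete damped wave operator, and it can be inverted at cost $n$. For $\alpha=0$, use forward substitution. For $\alpha>0$, diagonalize $Z$. An eigenvalue $z$ of $Z$ leads to the factor

$$
\frac1{\gamma-2z/\lambda}=\frac1\gamma+\frac{2z}{\gamma^2}\Big(\lambda-\frac{2z}\gamma\Big)^{-1},\qquad \gamma=1+z^2+s(1-z^2),
$$

which takes one shifted solve. Here $\Re\gamma>0$. The shift is not in $[1,\infty)$, because $\gamma-2z/\lambda=(1-z^2)(p_\lambda(z)+s)\ne0$ there. Since $W^T=YWY$, applying $W^T$, $\lambda^{-1}$ and $W$ in turn costs $(4\ell+3)n$.

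(b) Let $S=YT/\lambda$, which is symmetric. By (2.1), $\|S\|\le4$ and $\|S^{-1}\|\le n^2$, so $S^2\in\mathfrak B_{n^4}$. Take $R=\lambda^{-1}\psi(S^2)$. Then $RYT=\psi(S^2)S$, and Lemma 7(b) bounds its singular values as required.

For the cost, write $S^2+sI=(S+\mathrm i\sqrt sI)(S-\mathrm i\sqrt sI)$. Each factor has the form $F(I-\lambda^{-1}G)$ with constant matrices $F,G$, and is invertible for all real $\lambda\ne0$. After a Schur transformation, $G$ is upper triangular with diagonal entries that are nonreal or zero. The system $(I-\lambda^{-1}G)\mathbf u=\mathbf f$ is then solved at cost $n$ by

$$
u_j=f_j+(\lambda-G_{jj})^{-1}\Big(G_{jj}f_j+\sum_{l>j}G_{jl}u_l\Big),\qquad j=n,\dots,1 .
$$

(c) Use the program of (a), with the parameters of Lemma 7(a) for $\epsilon=\nu^2/4$. Then $RYT$ is similar to the symmetric matrix

$$
\lambda^{-1}W^TYTW=Y\Theta(I-E)\Theta,\qquad E=\hat C^{-1/2}(\hat C-T/\lambda)\hat C^{-1/2}.
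$$

The Taylor coefficients of $(1-2z/\lambda+z^2)^{-1/2}$ are Legendre polynomials evaluated at $1/\lambda$, so they lie in $[-1,1]$. Hence all entries of $\hat C^{-1/2}$ have modulus at most $2$. The matrix $\hat C-T/\lambda$ is supported in a $2\times2$ corner and has norm at most $3\alpha$. Consequently $\|E\|\le8n\cdot3\alpha\le\epsilon$. The symmetric matrix above therefore differs from $Y$ by at most $(1+\epsilon)^3-1\le\nu^2$ in norm. ∎

In case (c), the standard two-interval estimate [5, 7] shows that the MINRES residuals satisfy $\|\mathbf r_k\|_{\mathcal R}\le2\nu^{k-1}\|\mathbf r_0\|_{\mathcal R}$, where $\|\mathbf r\|_{\mathcal R}^2=\mathbf r^T\mathcal R\mathbf r$. Neither the cost nor the admissible range of $\alpha$ depends on $h$.

For fixed $\alpha>0$, both the constant $\vartheta$ and the exponent $2J-1$ in Theorem 5(a) are best possible.

**Theorem 9.** *Fix $b>1$, $\alpha\in(0,1/2]$ and $\epsilon\in(0,1]$. There is $K=K(b,\alpha,\epsilon)$ with the following property. If $\sigma(L)\subset[1,b]$, $n\ge K$ and $J\ge0$ is an integer, then a program that is positive on $(1,\infty)$ and uses at most $\vartheta nJ+\epsilon n(J+1)$ independent solves achieves*

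$$
\kappa_{\rm sp}(\mathcal{RP}_\alpha)\le Kn^{1/(2J+1)} .
$$

**Proof.** In (2.4), let the $z_k$ be all the $n$-th roots of $\alpha$, with $|\omega_k|\le\pi$. Let $V={\rm diag}(\alpha^{-j/n})_{j=0}^{n-1}\mathbb F$ be the eigenvector matrix of $Z_\alpha$, where $\mathbb F$ is the unitary Fourier matrix. The singular values of $V^{-1}$ lie in $[\alpha,1]$, so

$$
\alpha^2VD(\lambda)^{-1}V^*\preceq P_\alpha^{-1}\preceq VD(\lambda)^{-1}V^* . \tag{2.9}
$$

For $Q\ge2$, put $y_j=(2b+2)Q^{-2j}$ and

$$
\psi_d(y)=\frac1{y_0}+\sum_{j=1}^d\frac{y_j}{y^2+y_j^2}.
$$

Every $y\in[y_0Q^{-2d-1},y_0]$ is within a factor $Q$ of one of $y_0,\dots,y_d$. Together with a geometric series bound, this gives

$$
1/(2Q)\le y\,\psi_d(y)\le4\qquad\text{on }[y_0Q^{-2d-1},y_0]. \tag{2.10}
$$

For $\lambda\in[1,b]$, we have $|t_\lambda(z_k)|\le y_0$ and $0\le\theta\le\pi\vartheta/2$. Each linear factor in (2.1) has modulus at least $c/n$ at $z_k$. We distinguish three groups of frequencies.

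* If $|\omega_k|\ge(\pi\vartheta+\epsilon)/2$, both factors are at least $c$. Take $d_k=0$.
* If $\epsilon/2\le|\omega_k|<(\pi\vartheta+\epsilon)/2$, one factor is at least $c$, so $|t_\lambda(z_k)|\ge y_0/(K_1n)$. Take $d_k=J$.
* If $|\omega_k|<\epsilon/2$, then $|t_\lambda(z_k)|\ge y_0/(K_1n)^2$. Take $d_k=2J+1$.

Here $K_1\ge1$ is a suitable constant. Choose $Q=\max\{2,(K_1n)^{1/(2J+1)}\}$ and

$$
R(\lambda)=V\,{\rm diag}\big(\psi_{d_k}(|t_\lambda(z_k)|)\big)\,V^* .
$$

By (2.9) and (2.10), $\kappa_{\rm sp}(\mathcal{RP}_\alpha)\le KQ$.

Each $|t_\lambda(z_k)|^2+y_j^2$ is a quadratic polynomial in $\lambda$ with two nonreal roots. Partial fractions therefore give $2\sum_kd_k$ independent solves. This number is at most $\vartheta nJ+4(J+1)(\epsilon n/(2\pi)+1)$, which is within the stated bound for large $n$. ∎

**Corollary 10.** *Fix $b>1$, and consider problems for which $\sigma(L)$ is $O(1/n)$-dense in $[1,b]$. Among programs that are positive on $(1,b)$, the following hold as $n\to\infty$.*

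(a) *There is $c>0$ such that, for $2\le\kappa\le cn$, the least cost of achieving $\kappa_{\rm sp}(\mathcal{RP}_\alpha)\le\kappa$ is*

$$
\Theta\Big(\frac{n\log n}{\log\kappa}\Big),
$$

*uniformly in $\kappa$ and in $\alpha\in[0,1/2]$. The same holds for $\kappa_2(\mathcal{RYT})\le\kappa$.*

(b) *Suppose also that $\sigma(L)\subset[1,b]$. Fix $\alpha\in(0,1/2]$ and $r>0$ such that $r/\vartheta$ is not an integer. The infimum of $\kappa_{\rm sp}(\mathcal{RP}_\alpha)$ over programs of cost at most $rn$ is*

$$
\Theta\Big(n^{1/(2\lfloor r/\vartheta\rfloor+1)}\Big).
$$

**Proof.** (a) Apply Theorem 5 with $\epsilon=\vartheta/2$, $\delta=O(1/n)$ and the largest admissible $J$. For $\kappa\le cn$, this $J$ exists and is at least $\log(1/\delta)/(4\log(K\kappa))$. Theorem 8 gives the upper bound.

(b) Put $J=\lfloor r/\vartheta\rfloor$, and choose $\epsilon$ so that $\vartheta J+\epsilon(J+1)\le r<(\vartheta-\epsilon)(J+1)$. Theorem 9 gives the upper bound. Theorem 5, applied with $J+1$, forces $(K\kappa)^{2J+1}>1/\delta$. ∎

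## 3. Examples

The examples below are analytic consequences of Section 2. We report no numerical experiments.

**Example 1.** The density assumption holds on irregular domains. Suppose the domain in $\mathbb R^d$ contains a fixed cube on which $\Delta_h$ is the standard $(2d+1)$-point stencil. Outside the cube, the SPD discretization is arbitrary. Let $h\le\gamma\tau$ for a fixed $\gamma$, and put $b=1+2d/\gamma^2$.

Given $\lambda\in[1,b]$, choose $\xi\in\mathbb R^d$ with

$$
\lambda=1+\frac{2\tau^2}{h^2}\sum_{i=1}^d\sin^2\frac{\xi_ih}2 .
$$

Let $w(x)=e^{\mathrm i\xi\cdot x}$, and let $\chi\ne0$ be a fixed smooth function supported inside the cube. With $\partial_i^\pm$ denoting one-sided difference quotients,

$$
\Delta_h(\chi w)=\chi\Delta_hw+w\Delta_h\chi+\sum_{i=1}^d\big(\partial_i^+\chi\,\partial_i^+w+\partial_i^-\chi\,\partial_i^-w\big).
$$

Since $|\partial_i^\pm w|\le\sqrt{2(b-1)}/\tau$, we get $\|(L-\lambda I)\chi w\|\le K\tau\|\chi w\|$ for small $\tau$. As $L$ is symmetric, it has an eigenvalue within $K\tau$ of $\lambda$. Thus $\sigma(L)$ is $O(1/n)$-dense in $[1,b]$, and Corollary 10(a) applies.

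**Example 2.** Take the five-point Laplacian on the unit square, as in the first experiment of [12], with $h=\tau$. Then $\sigma(L)\subset[1,5]$, and it is $O(1/n)$-dense there by Example 1. Here $\vartheta=\frac2\pi\arccos\frac15\approx0.872$. For fixed $\alpha\in(0,1/2]$, Corollary 10 gives the following optimal orders among programs that are positive on $(1,5)$.

| Operations per time step | $1/2$ | $1$ | $2$ | $3$ | $\Theta(\log n)$ |
|---|---|---|---|---|---|
| Best order of $\kappa_{\rm sp}(\mathcal{RP}_\alpha)$ | $n$ | $n^{1/3}$ | $n^{1/5}$ | $n^{1/7}$ | $1$ |

On the square, the spatial sine transform used in [12] bypasses Definition 1. The same table holds for the five-point Dirichlet Laplacian on an L-shaped domain, which that transform does not diagonalize.

## 4. Conclusions

We have determined the cost of the square root in the ABAC preconditioner, for positive programs and spatial spectra with gaps $O(1/n)$. Spectral equivalence with a bounded constant takes $\Theta(\log n)$ spatial operations per time step, and no transform in time removes this factor. A bounded 2-norm condition number has the same price for every preconditioner in the model. Conversely, $O(\log n)$ block $\alpha$-circulant solves of damped wave equations carry the method of [12] over to arbitrary SPD spatial discretizations.

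The lower bounds are asymptotic, and they concern condition numbers rather than iteration counts. We have not decided whether the constant $\vartheta$ is attained uniformly as $\alpha\to0$, or whether positivity between the eigenvalues of $L$ is needed in Theorem 5.

## Appendix A. Proof of Lemma 3

We use windowed exponentials, with a window of the kind used in [6, 18]. Fix a smooth function $g$ that vanishes on $(-\infty,0]$ and satisfies $g(s)+g(1-s)=\pi/2$. Put $n_0=n-n'$, so that $\epsilon n/2\le n_0\le n/4$, and define

$$
\chi_j=\sin g\Big(\frac{j+1/2}{n_0}\Big)\,\sin g\Big(\frac{n-j-1/2}{n_0}\Big),\qquad j\in\mathbb Z .
$$

This sequence is supported in $\{0,\dots,n-1\}$, and its third differences are $O(n^{-3})$. It satisfies $\chi_{n-1-j}=\chi_j$ and $\sum_l\chi_{j+ln'}^2=1$.

Let $U$ have the columns $\mathbf u_k=n^{-1/2}(\chi_jz_k^{-j})_{j=0}^{n-1}$. The last two properties give

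$$
U^TYU=\frac{n'}n\,{\rm diag}(z_k^{1-n}), \tag{A.1}
$$

and these diagonal entries have modulus at least $3/4$. We claim that

$$
X_\pm=C_\alpha^{\pm1/2}\,U\,D(\lambda)^{\mp1/2}\qquad\text{satisfy}\qquad\|X_\pm\|\le K. \tag{A.2}
$$

First let $F(z)=\sum_jF_jz^j$ be analytic in the unit disc, and let $\mathbf e$ be the first coordinate vector. The entries of $F(Z_\alpha)\mathbf e$ are $\sum_{l\ge0}\alpha^lF_{j+ln}$ for $0\le j<n$. Since $\rho^{-2j}\le2$ and $\alpha^2\rho^{-2n}\le1/2$, the Cauchy–Schwarz inequality gives

$$
\|F(Z_\alpha)\mathbf e\|^2\le4\sum_{j\ge0}|F_j|^2\rho^{2j}=\frac2\pi\int_{-\pi}^\pi|F(\rho e^{\mathrm i\omega})|^2\,d\omega. \tag{A.3}
$$

Let $u_k(z)$ be the polynomial with coefficient vector $\mathbf u_k$, so that $\mathbf u_k=u_k(Z_\alpha)\mathbf e$. Put $d_k(\omega)=1+n\,{\rm dist}(\omega-\omega_k,2\pi\mathbb Z)$. The trivial bound and three summations by parts give

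$$
|u_k(\rho e^{\mathrm i\omega})|\le K\sqrt n\,d_k(\omega)^{-3}.
$$

On $|z|=\rho$, the modulus of each linear factor in (2.1) is at least $1-\rho\ge c/n$, and it is 1-Lipschitz in $\omega$. Hence

$$
\big|t_\lambda(\rho e^{\mathrm i\omega})/t_\lambda(z_k)\big|^{\pm1/2}\le Kd_k(\omega).
$$

For $\mathbf a\in\mathbb C^q$, we have $X_\pm\mathbf a=F(Z_\alpha)\mathbf e$ with $F=t_\lambda^{\pm1/2}\sum_ka_k|t_\lambda(z_k)|^{\mp1/2}u_k$. Since $\sum_kd_k(\omega)^{-2}\le K$,

$$
|F(\rho e^{\mathrm i\omega})|^2\le Kn\Big(\sum_k|a_k|d_k(\omega)^{-2}\Big)^2\le Kn\sum_k|a_k|^2d_k(\omega)^{-2}.
$$

Each $d_k^{-2}$ has integral at most $K/n$, so (A.3) proves (A.2).

By (2.3) and (A.1),

$$
X_+^TYX_-=D(\lambda)^{-1/2}\,U^TYU\,D(\lambda)^{1/2}=\frac{n'}n\,{\rm diag}(z_k^{1-n}).
$$

Together with (A.2), this yields $c\|\mathbf a\|\le\|X_-\mathbf a\|\le K\|\mathbf a\|$ for all $\mathbf a$.

Finally, take $V=YU$. As $C_\alpha^{-1/2}$ is real, (2.3) gives

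$$
V^*P_\alpha^{-1}V=(C_\alpha^{-1/2}U)^*(C_\alpha^{-1/2}U)=D(\lambda)^{-1/2}X_-^*X_-D(\lambda)^{-1/2},
$$

and the lemma follows. ∎
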